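\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{definition}{Definition}
\newenvironment{example}{\par\medskip\noindent\textit{Example}\\}{\par\medskip}

\newcommand{\A}{\mathfrak A}
\newcommand{\B}{\mathfrak B}
\newcommand{\Cc}{\mathfrak C}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\Dyn}{\mathbf{Dyn}}
\newcommand{\Stat}{\mathbf{Stat}}
\newcommand{\Pres}{\mathsf P}
\newcommand{\Link}{\mathsf{Link}}
\newcommand{\Red}{\mathsf{Red}}
\newcommand{\Blue}{\mathsf{Blue}}
\newcommand{\parent}{\mathit{parent}}
\newcommand{\EA}{\exists^*\forall^*}
\newcommand{\FE}{\forall^*\exists^*}
\newcommand{\mini}{{\Downarrow}}
\newcommand{\fv}[1]{\langle #1\rangle}
\newcommand{\tup}[1]{\mathbf{#1}}

\title{A Short Proof of the Husson--Krivine Theorem\\ for Well-Formed Transitions}
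\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Husson and Krivine's logic describes transitions between forests of linked proteins, and has an operator that selects the transitions with a minimal set of changes. Their main theorem places every deducible formula, modulo a background theory, in both $\EA$ and $\FE$. We give a short, self-contained proof for well-formed transitions, in which a node absent from the precondition belongs to an entirely new tree, and more generally for any fixed number of exceptional nodes. Well-formedness reflects the informal semantics but is missing from the printed theory, and we show that the theorem is false when the exceptions are unlimited. The proof covers all the deduction rules. It replaces guarded quantifiers with terms, undoes all irrelevant changes in one step, and uses no second-order logic.
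\end{abstract}

\section{Introduction}

A finding in molecular biology typically reports a small change, such as two proteins binding, and is silent about the rest of the cell. To turn findings into a model, one assumes that nothing else happens. Husson and Krivine \cite{HK} designed a logic for both steps. Its formulas describe transitions from a precondition to a postcondition, and an operator $\downarrow$ retains the transitions with no superfluous change.

Their main theorem \cite[Theorem 5.1]{HK} concerns the formulas generated by eight deduction rules, which may nest $\downarrow$. It says that, modulo a background theory, each of them has both an $\EA$ form and a $\FE$ form. Satisfiability and validity are then decidable.

This paper gives a short proof, but the statement first needs a correction. In the informal account of \cite{HK}, the precondition is a forest of present nodes, and trees keep their shape during a transition. The formal theory does not enforce this. A node may be marked absent from the precondition although its tree has a present node, a label or a link there. We call such a node a \emph{ghost}, and a transition without ghosts \emph{well-formed}. We prove the following.
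\begin{itemize}
\item[--] For the theory as printed, which allows any number of ghosts, the theorem is false (Propositions \ref{p:first} and \ref{p:second}).
\item[--] The theorem holds for well-formed transitions, and indeed for transitions with at most $m$ ghosts, for each fixed $m$ (Theorem \ref{t:main}). Nothing else is restricted: the proof covers all eight rules, all bounds on height and degree, and both finite and infinite structures.
\end{itemize}

\paragraph{Overview}
The proof has three steps. First, a node has at most one binding partner in each state, so a guarded quantifier ranges over the values of finitely many terms and can be removed. Second, we keep the trees named by these terms and return all other trees to their precondition at once. The formula stays true, so its minimal models have boundedly many changed nodes. Third, once the changed nodes are named by variables, minimality can be tested by going through a finite list of smaller transitions.

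\begin{example}
Suppose that the site $x$ ends up bound to a phosphorylated site:
\[
\mathit{Bind}(x) := \exists y.\ \Link^\star(y,x)\wedge \mathsf{Phos}^\star(y).
\]
The star refers to the postcondition. If $\ell^\star(x)$ denotes the final partner of $x$, this is just $\Link^\star(\ell^\star(x),x)\wedge\mathsf{Phos}^\star(\ell^\star(x))$. Only two trees matter. In a well-formed minimal model, every changed node lies in one of them or was initially linked to one of them.
\end{example}

\paragraph{Structure of the paper}
Sections \ref{s:prelim} to \ref{s:min} give the definitions, which come from \cite{HK} apart from those concerning ghosts. Section \ref{s:rules} recalls the rules and states the theorem. Section \ref{s:proof} contains the entire proof. Section \ref{s:counter}, which is independent of it, gives the counterexamples. Section \ref{s:related} compares the proof with earlier work.

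\section{Preliminaries}\label{s:prelim}

Signatures are finite, with equality and without constants. Structures are nonempty, and their elements are called \emph{nodes}. We write $\fv\phi$ for the set of free variables of $\phi$. A formula is \emph{universal} (\emph{existential}) if it is logically equivalent to a prenex formula with prefix in $\forall^*$ (in $\exists^*$).

\paragraph{Transitions}
We fix a signature $\Sigma$ with three parts:
\[
\Dyn=(\Pres,\Link,\tup L),\qquad
\Dyn^\star=(\Pres^\star,\Link^\star,\tup L^\star),\qquad
\Stat=(\tup f,\parent,\tup N).
\]
The relations $\Link$ and $\Link^\star$ are binary, $\parent$ and the members of $\tup f$ are unary functions, and all other symbols are unary relations. The symbols of $\Dyn$ give presence, links and labels in the precondition, and their starred copies do so in the postcondition. We accordingly speak of \emph{pre-links} and \emph{post-links}. A formula without starred symbols is \emph{pre}, and $\phi^\star$ results from $\phi$ by starring every symbol of $\Dyn$.

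\section{Forests of Linked Bounded trees, ghosts}\label{s:flb}

Fix $n\geq0$. Let $\T$ be the conjunction of the universal closures of the following formulas, for $f\in\tup f$ and $R\in\{\Link,\Link^\star\}$:
\begin{gather*}
f(x)\neq x\to\parent(f(x))=x,\qquad
\parent(x)\neq x\to\textstyle\bigvee_{g\in\tup f}g(\parent(x))=x,\\
\parent^{n+1}(x)=\parent^{n}(x),\qquad
R(x,y)\to R(y,x),\qquad R(x,y)\wedge R(x,z)\to y=z,\\
\Pres(x)\vee\Pres^\star(x)\quad(\mathit{Support}).
\end{gather*}
Its models are the supported $n$-FLBs (forests of linked bounded trees) of \cite{HK}, where their theory is written $\T^n_{\mathrm{supp}}$.\footnote{The models are described in \cite{HK}, but the axioms are not given in full. One may also require different members of $\tup f$ to name different children; this affects nothing below.} A model is partitioned into trees of height at most $n$, each with at most $c:=1+|\tup f|+\dots+|\tup f|^n$ nodes. Within a tree, any node can be reached from any other by applying at most $2n$ functions. The substructures of a model are its nonempty unions of trees.

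\begin{definition}
A tree is \emph{new} if none of its nodes occurs in a relation of $\Dyn$. A \emph{ghost} is a node outside $\Pres$ whose tree is not new. For $m\geq0$, $\T_m$ is the conjunction of $\T$ and the sentence ``there are at most $m$ ghosts''.
\end{definition}

Being a ghost is an existential property, so $\T_m$ is universal. The models of $\T_0$ are the well-formed transitions.

\section{Change minimisation}\label{s:min}

For $R\in\Dyn$, put $\Delta R(\tup x):=R(\tup x)\leftrightarrow\neg R^\star(\tup x)$. A \emph{change} of $\A$ is a pair $(R,\tup a)$ with $\A\models\Delta R(\tup a)$. The nodes of $\tup a$ are then \emph{changed}.

\begin{definition}
We write $\B\trianglelefteq\A$ if the $\Stat$-reduct of $\B$ is a substructure of that of $\A$, each $R\in\Dyn$ denotes the same set of tuples in both, and every change of $\B$ is a change of $\A$. We write $\B\vartriangleleft\A$ if moreover $\B\neq\A$.

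For an assignment $\mu$ of $\fv\phi$, we let $\A,\mu\models{\downarrow}\phi$ if $\A,\mu\models\phi$ and no $\B\vartriangleleft\A$ containing the values of $\mu$ has $\B,\mu\models\phi$.
\end{definition}

Thus ${\downarrow}\phi$ describes the minimal models of $\phi$.\footnote{The displayed definition in \cite{HK} ends with ${\downarrow}\phi$ in place of $\phi$. We follow the surrounding text and Section 6.3 of that paper. The two readings agree on finite structures, hence on our counterexamples.} We abbreviate ${\downarrow}(\phi\wedge\T)$ to $\mini\phi$.

If $\B\trianglelefteq\A$ are models of $\T$, every ghost of $\B$ is a ghost of $\A$. So a model of $\T$ below a model of $\T_m$ is itself a model of $\T_m$. In particular, on models of $\T_m$ it makes no difference whether $\mini$ is defined with $\T$ or with $\T_m$.

\section{Deduction rules}\label{s:rules}

A judgement $\V;d\vdash\phi$ consists of a set of variables $\V$, an integer $d\geq0$ and a formula. Below are the rules of \cite{HK}. We allow literals over all dynamic symbols, presence included, which is the widest reading of the first two rules. In the guard rules, $\alpha(t,u)$ is a binary atom with arguments $t$ and $u$ in either order, $y$ is the variable of $t$, and $x$ is the variable of $u$.

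\begin{center}
\renewcommand{\arraystretch}{2.4}
\begin{tabular}{lcl}
\textsc{Dynamic} & $\fv L;0\vdash L$ & $L$ a literal over $\Dyn^\star$\\
\textsc{Static} & $\emptyset;0\vdash L$ & $L$ a literal over $\Dyn,\tup N,=$\\
\textsc{Weak} & $\dfrac{\V;d\vdash\phi}{\V';d'\vdash\phi}$ & $\V\subseteq\V'$, $d\leq d'$\\
\textsc{Bool} & $\dfrac{\V;d\vdash\phi_1\qquad\V;d\vdash\phi_2}{\V;d\vdash\phi_1\oplus\phi_2}$ & $\oplus\in\{\wedge,\vee\}$\\
\textsc{Circumscribe} & $\dfrac{\V;d\vdash\phi}{\fv\phi;d\vdash\mini\phi}$ & \\
\textsc{Invariant} & $\dfrac{\{x\};0\vdash\phi^\star}{\emptyset;0\vdash\phi\wedge\phi^\star}$ & $\phi$ pre\\
$\forall$-\textsc{Guard} & $\dfrac{\V;d\vdash\phi\qquad\V';d'\vdash\alpha(t,u)}{(\V\cup\{x\})\setminus\{y\};\,d+|\{y\}\cap\V|\vdash\forall y.\,\alpha(t,u)\to\phi}$ & $x\neq y$ or $y\notin\V\cup\V'$\\
$\exists$-\textsc{Guard} & $\dfrac{\V;d\vdash\phi\qquad\V';d'\vdash\alpha(t,u)}{(\V\cup\{x\})\setminus\{y\};\,d+1\vdash\exists y.\,\alpha(t,u)\wedge\phi}$ & $x\neq y$
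\end{tabular}
\end{center}

A guard is \emph{proper} if $x$ and $y$ are different variables, and \emph{vacuous} otherwise. A $\Link^\star$ atom can only be deduced by \textsc{Dynamic} and \textsc{Weak}, so as a guard it has its variables in $\V'$. Hence \emph{a $\Link^\star$ guard is always proper}.

\begin{theorem}\label{t:main}
Let $m\geq0$. If $\V;d\vdash\phi$, then modulo $\T_m$ the formula $\phi$ is equivalent both to an $\EA$ formula and to a $\FE$ formula over $\Sigma$. Both can be computed from the derivation. In particular, $\phi\wedge\T_m$ is logically equivalent to an $\EA$ formula.
\end{theorem}

It follows that satisfiability and validity of deducible formulas are decidable modulo $\T_m$. Indeed, both $\phi\wedge\T_m$ and $\neg\phi\wedge\T_m$ have $\EA$ forms. A model of such a form can be cut down to the trees of its free and existential variables (or to one tree if there are none), which bounds the size of the models to be searched.

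\section{Proof of Theorem \ref{t:main}}\label{s:proof}

Fix $m$. Call a formula \emph{two-sided} if, modulo $\T_m$, it has both an $\EA$ form and a $\FE$ form over $\Sigma$. Two-sided formulas include the universal ones, and are closed under Boolean connectives and under substitution of variables.

A \emph{block} is a formula deduced with \textsc{Static}, \textsc{Invariant}, \textsc{Dynamic} or \textsc{Circumscribe} as the last rule. Blocks of the first two kinds are \emph{stable}, and those of the last kind are \emph{minimised}. We rename bound variables freely, and read $\alpha\to\phi$ as $\neg\alpha\vee\phi$.

\subsection{Guard elimination}

In a model of $\T$, let $\ell(a)$ be the node pre-linked to $a$, or $a$ itself if there is none. Define $\ell^\star(a)$ likewise with post-links. A \emph{path term} is a term that may use $\ell$ and $\ell^\star$ besides the functions of $\Sigma$. An \emph{instance} of a block $\beta(x_1,\dots,x_r)$ is an expression $\beta(t_1,\dots,t_r)$ whose \emph{arguments} $t_i$ are path terms. It is true when $\beta$ holds at their values.

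\begin{lemma}\label{l:normal}
If $\V;d\vdash\phi$, then modulo $\T$ the formula $\phi$ is equivalent to some $\forall\tup y.\,M$ with no additional free variables, where $\tup y$ is disjoint from $\V$, $M$ is built with $\wedge$ and $\vee$ from instances of blocks, and:
\begin{itemize}
\item[(a)] each argument is \emph{anchored}, meaning that its variable is in $\V$, except that an argument of a stable block may also be any variable;
\item[(b)] each minimised block used in $M$ is a subformula of $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction on the derivation. The four rules that introduce blocks give formulas of this form. \textsc{Weak} needs only a renaming of $\tup y$. For \textsc{Bool}, rename the two prefixes apart and move them to the front.

For a vacuous guard, the rule is $\forall$-\textsc{Guard}, $y\notin\V$, and the set $\V$ is unchanged. The guard is not a $\Link^\star$ atom, so $\neg\alpha$ is a stable block. From $\forall\tup y.\,M$ we pass to $\forall y\,\tup y.\,(\neg\alpha\vee M)$.

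For a proper guard, $\alpha(t,u)$ implies that $t$ equals $u$, $\ell(u)$ or $\ell^\star(u)$. Also, $y$ lies in the tree of $t$. So $\alpha$ implies that $y$ equals a member of the finite set $W$ of terms $s(u)$, $s(\ell(u))$, $s(\ell^\star(u))$, where $s$ is a composition of at most $2n$ functions of $\Sigma$. If $\psi$ is the normal form of the first premise, then
\[
\exists y.\,\alpha\wedge\psi\ \equiv\ \bigvee_{w\in W}(\alpha\wedge\psi)[w/y],
\qquad
\forall y.\,\alpha\to\psi\ \equiv\ \bigwedge_{w\in W}(\neg\alpha\vee\psi)[w/y].
\]
Both $\alpha$ and $\neg\alpha$ are blocks. Every argument whose variable was $y$ now has variable $x$, so (a) holds for $(\V\cup\{x\})\setminus\{y\}$. Move the prefixes to the front as before.
\end{proof}

\subsection{Rollback}

The integer $d$ matters to us in one place only: it restricts the premise of \textsc{Invariant}. That premise may forbid links that leave a tree, but cannot demand them.

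\begin{lemma}\label{l:shape}
Suppose that $\V;0\vdash\theta$ and that $\theta$ has no symbol of $\Dyn$. Then $\theta$ is built with $\wedge$, $\vee$ and universal quantifiers over variables outside $\V$ from:
\begin{itemize}
\item[(i)] literals over $\tup N$ and $=$;
\item[(ii)] literals over $\Dyn^\star$ with all their variables in $\V$;
\item[(iii)] literals $\neg\Link^\star(t,u)$ with at least one variable in $\V$.
\end{itemize}
Consequently, every stable block is universal.
\end{lemma}

\begin{proof}
By induction on the derivation. Literals, \textsc{Weak} and \textsc{Bool} are immediate. The last rule is not $\exists$-\textsc{Guard}, since $d=0$, and not \textsc{Circumscribe}, since $\T$ mentions $\Pres$. If it is \textsc{Invariant}, then $\theta=\phi\wedge\phi^\star$ where $\phi=\phi^\star$ has no dynamic symbol at all, so the induction hypothesis gives only literals of kind (i). If it is $\forall$-\textsc{Guard}, then $d=0$ forces $y$ to lie outside the variable set of the first premise, so this set can only grow. The negated guard is of kind (i) or, since a $\Link^\star$ guard is proper, of kind (iii).

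For the last claim, apply this to the premise $\phi^\star$ of \textsc{Invariant}. Erasing the stars shows that $\phi$ is universal too.
\end{proof}

We now let the nodes of a set $S$ keep their postcondition, and send all others back to their precondition. A link results when both of its ends ask for it.

\begin{definition}
Let $\A\models\T$, and let $S$ be a nonempty union of trees that contains every ghost. For $R\in\Dyn$ and a node $a$, let $R_a$ be the relation $R^\star$ of $\A$ if $a\in S$, and the relation $R$ of $\A$ otherwise. The \emph{rollback} $\A_S$ is obtained from $\A$ by deleting the new trees outside $S$ and redefining the postcondition on the remaining nodes:
\[
R^\star(a)\iff R_a(a)\quad(R\text{ unary}),\qquad
\Link^\star(a,b)\iff\Link_a(a,b)\text{ and }\Link_b(a,b).
\]
\end{definition}

\begin{example}
Suppose that in $\A$ a node $a\in S$ leaves its partner $b$ for another partner $b'$, with $b,b'\notin S$. Then $a$ does not ask for $b$, and $b'$ does not ask for $a$. In $\A_S$, the node $a$ ends up free.
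\end{example}

\begin{lemma}\label{l:rollback}
The rollback has the following properties.
\begin{enumerate}
\item $\A_S\models\T$ and $\A_S\trianglelefteq\A$.
\item $\A_S$ agrees with $\A$ on $S$, and each of its post-links with an end in $S$ is a post-link of $\A$.
\item $\A_S$ has at most $2|S|$ changed nodes.
\item A stable block that holds in $\A$ at nodes of $\A_S$ also holds at these nodes in $\A_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Only whole trees are deleted. The new $\Link^\star$ is symmetric, and it is functional because each $\Link_a$ is. A remaining node outside $S$ is not a ghost and its tree is not new, so it is in $\Pres$. Nodes of $S$ keep their unary relations. Hence $\mathit{Support}$ holds. The deleted nodes occur in no relation of $\Dyn$. Finally, if $R$ and $R^\star$ agree on a remaining tuple in $\A$, the new $R^\star$ takes their common value there, so no change is added.

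(2) is immediate from the definition.

(3) The postcondition and precondition of $\A_S$ agree on tuples that avoid $S$, and a node outside $S$ gains no link. So a changed node is in $S$ or is pre-linked to a node of $S$.

(4) A universal pre formula passes from $\A$ to $\A_S$, because without the starred symbols $\A_S$ is a substructure of $\A$. This covers \textsc{Static}, and the conjunct $\phi$ of a block $\phi\wedge\phi^\star$ deduced from $\{x\};0\vdash\phi^\star$.

For $\phi^\star$, let $a$ be the value of $x$ (any node of $\A_S$ if $x$ is not free). Let $\Cc$ be $\A$ with each $R^\star$ reinterpreted as $R_a$. As $\A$ satisfies both $\phi$ and $\phi^\star$, the structure $\Cc$ satisfies $\phi^\star$. Consider the literals given by Lemma \ref{l:shape}, evaluated at nodes of $\A_S$ with $x$ sent to $a$. Those of kind (i) have the same value in $\Cc$ and $\A_S$. So do those of kind (ii), because $R_b=R_a$ for all $b$ in the tree of $a$. For the same reason, a post-link of $\A_S$ with an end in that tree is a post-link of $\Cc$, so literals of kind (iii) pass from $\Cc$ to $\A_S$. Conjunction, disjunction and universal quantification preserve this implication. Hence $\A_S$ satisfies $\phi^\star$.
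\end{proof}

\subsection{Minimisation with few changes}

\begin{lemma}\label{l:few}
Let $\psi(\tup x)$ be two-sided, and suppose that every model of $\mini\psi\wedge\T_m$ has at most $k$ changed nodes. Then $\mini\psi$ is two-sided.
\end{lemma}

\begin{proof}
Let $\tup z=z_1,\dots,z_k$ be fresh. Being changed is an existential property, so the following are universal:
\[
\mathit{Cov}(\tup z):\ \text{``every changed node is among $\tup z$''},\qquad
\mathit{Few}:\ \text{``at most $k$ nodes are changed''}.
\]

A \emph{pattern} $p$ consists of a set $D$ of variables from $\tup z$ and, for each $R\in\Dyn$, a set $U_R$ of tuples of variables from $\tup z$, of the arity of $R$. There are finitely many patterns. Given $\A\models\T_m$ and values for $\tup z$, a pattern describes a candidate $\B_p$: delete the nodes named in $D$, and let the changes be those named in the sets $U_R$. Its domain and its relations $R^\star$ are defined in $\A$ by the quantifier-free formulas
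\[
\delta(v):=\bigwedge_{z\in D}v\neq z
\qquad\text{and}\qquad
R(\tup v)\leftrightarrow\bigwedge_{\tup u\in U_R}\tup v\neq\tup u .
\]
Let $\chi^p$ be $\chi$ with these definitions substituted for the $R^\star$ and with its quantifiers relativised to $\delta$. This operation preserves quantifier prefixes.

The statement ``$\B_p$ is a model of $\T$ that contains $\tup x$, and $\B_p\vartriangleleft\A$'' is the conjunction $\mathit{Below}_p(\tup x,\tup z)$ of the following universal or existential conditions:
\begin{itemize}
\item[--] $\delta$ is nonempty;
\item[--] $\delta$ is closed under the functions, and contains $\tup x$ and all nodes that occur in a relation of $\Dyn$;
\item[--] $\T^p$ holds, and so does $\Delta R(\tup u)$ for all $R$ and all $\tup u\in U_R$;
\item[--] $D\neq\emptyset$, or some change $(R,\tup a)$ is not named in $U_R$.
\end{itemize}
Let $\psi_1$ and $\psi_2$ be the two prenex forms of $\psi$. When $\mathit{Below}_p$ holds, $\B_p\models\T_m$, so $\psi_1^p$ and $\psi_2^p$ both say that $\B_p$ satisfies $\psi$. Hence $\mathit{Below}_p\wedge\psi_1^p$ is two-sided, and so is
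\[
\mathit{Min}(\tup x,\tup z):=\psi\wedge\bigwedge_p\neg(\mathit{Below}_p\wedge\psi_1^p).
\]

Suppose that $\mathit{Cov}(\tup z)$ holds and $\B\trianglelefteq\A$. A node missing from $\B$ is outside $\Pres$, hence changed by $\mathit{Support}$, hence among $\tup z$. The changes of $\B$ also involve only nodes among $\tup z$. So $\B$ is one of the $\B_p$. Thus, under $\mathit{Cov}(\tup z)$, the formula $\mathit{Min}$ expresses $\mini\psi$. Since $\mini\psi$ implies $\mathit{Few}$, which is equivalent to $\exists\tup z.\,\mathit{Cov}$, we obtain modulo $\T_m$
\[
\mini\psi\ \equiv\ \exists\tup z.\,(\mathit{Cov}\wedge\mathit{Min})\ \equiv\ \mathit{Few}\wedge\forall\tup z.\,(\mathit{Cov}\to\mathit{Min}).
\]
These give an $\EA$ form and a $\FE$ form respectively.
\end{proof}

\subsection{Main theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
We prove two claims by induction on the length of a deducible formula $\phi$:
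\begin{itemize}
\item[(A)] $\phi$ is two-sided;
\item[(B)] there is $k_\phi$ such that every model of $\mini\phi\wedge\T_m$ has at most $k_\phi$ changed nodes.
\end{itemize}
Take the form $\forall\tup y.\,M$ of Lemma \ref{l:normal}, and let $Z$ be the set of subterms of its anchored arguments. In each minimised block $\mini\psi$ used in $M$, the formula $\psi$ is deducible and shorter than $\phi$. So $k_\psi$ exists, and the block is two-sided by Lemma \ref{l:few}.

\smallskip
(A) Take a fresh variable $z_t$ for each $t\in Z$. Let $\mathit{Def}$ be the conjunction, over the terms of $Z$, of $z_x=x$ for a variable $x$, of $z_{h(t)}=h(z_t)$ for a function $h$ of $\Sigma$, and of
\[
\Link(z_t,z_{\ell(t)})\vee\bigl(z_{\ell(t)}=z_t\wedge\forall v.\,\neg\Link(z_t,v)\bigr)
\]
for a term $\ell(t)$, with the starred version for $\ell^\star(t)$. This formula is universal, and its only solution gives each $z_t$ the value of $t$. Let $M'$ be $M$ with each anchored argument $t$ replaced by $z_t$. Then
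\[
\phi\ \equiv\ \exists\tup z.\,(\mathit{Def}\wedge\forall\tup y.\,M')\ \equiv\ \forall\tup z.\,(\mathit{Def}\to\forall\tup y.\,M'),
\]
so it is enough to show that $\forall\tup y.\,M'$ is two-sided. Put $M'$ in conjunctive normal form over its block instances. Each clause is $\beta\vee\gamma$, where $\beta$ collects the minimised blocks and $\gamma$ the others. Here $\beta$ is two-sided and, by Lemma \ref{l:normal}(a), does not involve $\tup y$, while $\gamma$ is universal by Lemma \ref{l:shape}. So $\forall\tup y.\,M'$ is a conjunction of two-sided formulas $\beta\vee\forall\tup y.\,\gamma$.

\smallskip
(B) Let $\A,\mu\models\mini\phi\wedge\T_m$. If an instance in $M$ of a minimised block $\mini\psi$ is true under $\mu$, then $\A$ has at most $k_\psi$ changed nodes. Assume that all these instances are false.

Let $S$ be the union of the trees of the ghosts, of the values of $\mu$, of the values of the terms in $Z$, and of one arbitrary node. By induction on terms, each term of $Z$ has the same value in $\A_S$ as in $\A$. Only $\ell^\star(t)$ needs a check, and Lemma \ref{l:rollback}(2) provides it: a post-link at $t$ in $\A$ has both ends in $S$ and is kept, and if there is none in $\A$ there is none in $\A_S$.

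Now give $\tup y$ any values in $\A_S$. Each instance in $M$ that is true in $\A$ is true in $\A_S$: use Lemma \ref{l:rollback}(2) for \textsc{Dynamic} literals, whose arguments lie in $S$, and Lemma \ref{l:rollback}(4) for stable blocks. Since $M$ uses only $\wedge$ and $\vee$, we get $\A_S,\mu\models\forall\tup y.\,M$. By Lemma \ref{l:rollback}(1), $\A_S,\mu\models\phi\wedge\T$ and $\A_S\trianglelefteq\A$. Minimality gives $\A=\A_S$, which has at most
\[
2|S|\leq 2c\,(m+|\fv\phi|+|Z|+1)
\]
changed nodes. Let $k_\phi$ be the largest of this bound and the numbers $k_\psi$.

\smallskip
All formulas and bounds above were constructed effectively. The last assertion of the theorem follows from (A) because $\T_m$ is universal.
\end{proof}

If the derivation does not use \textsc{Circumscribe}, the argument for (A) works on its own, modulo $\T$, with no bound on ghosts.

\section{Unboundedly many ghosts}\label{s:counter}

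Theorem 5.1 of \cite{HK} asserts an $\EA$ form for $\phi\wedge\T$ and a $\FE$ form for $\phi$; its introduction and conclusion make clear that equivalence is meant modulo $\T$. The first assertion already fails for the simplest minimised formula.

\begin{proposition}\label{p:first}
For every $\Sigma$ and $n$, the deducible formula $\mini(x=x)$ has no $\EA$ form modulo $\T$.
\end{proposition}

\begin{proof}
Suppose that it has one with $k$ existential quantifiers. Let $\A$ consist of the one-node trees $o,a_0,b_0,\dots,a_k,b_k$, without labels. Only $o$ is in $\Pres$, every node is in $\Pres^\star$, and each $a_i$ is linked to $b_i$ in both states. A model $\B\trianglelefteq\A$ of $\T$ contains all the nodes, since it has the same $\Pres$ and $\Link$. By $\mathit{Support}$, it has all the changes of $\A$. So $\B=\A$, and $\A$ satisfies $\mini(x=x)$ at $o$.

Some $b_i$ is not among the $k$ existential witnesses, so the substructure without $b_i$ still satisfies the formula at $o$. But there $a_i$ is a new tree, and deleting it gives a strictly smaller model of $\T$. This is a contradiction.
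\end{proof}

In this example, a minimal model has changes in trees that are not connected to $o$. So the localisation of changes in \cite[Section 6.4]{HK} tacitly relies on the absence of ghosts. With presence literals in invariants, the second assertion fails as well.

\begin{proposition}\label{p:second}
Suppose that $n\geq1$, that $\tup f$ contains two functions $f,g$, and that $\tup L$ contains two labels $\Red,\Blue$. Then some deducible sentence is not equivalent modulo $\T$ to any first-order sentence.
\end{proposition}

\begin{proof}
Put $\mathit{Free}(t):=\forall y.\,\Link(y,t)\to y\neq y$, and
\begin{align*}
\theta_1&:=\neg\Pres(x)\vee\Red(x)\vee\bigl(\Blue(x)\wedge\mathit{Free}(g(x))\bigr),\\
\theta_2&:=\neg\Pres(x)\vee\Blue(x)\vee\bigl(\Red(x)\wedge\mathit{Free}(f(x))\bigr),\\
\theta_3&:=\neg\Pres(x)\vee\bigl(\Red(x)\wedge\Blue(x)\wedge\mathit{Free}(g(x))\bigr).
\end{align*}
We have $\{x\};0\vdash\theta_j^\star$. Hence $I_j:=\forall x.\,x=\parent(x)\to(\theta_j\wedge\theta_j^\star)$ is deducible, and so is
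\[
\chi:=\mini\bigl((\mini I_1\wedge\mini I_2)\vee I_3\bigr).
\]

For $k\geq2$, let $\Cc_k$ have roots $r_i$ for $i\in\mathbb Z/k\mathbb Z$, each with two children $f(r_i)$ and $g(r_i)$. In the precondition, exactly the children are present, there are no labels, and a link $e_i$ joins $g(r_i)$ to $f(r_{i+1})$. In the postcondition, all nodes are present, every root has both colours, and there are no other labels and no links.

The models of $\T$ below $\Cc_k$ contain every node and have every node in $\Pres^\star$. They correspond to the subsets of the $3k$ events ``$r_i$ becomes red'', ``$r_i$ becomes blue'' and ``$e_i$ is cut'', ordered by inclusion. In them, $I_j$ says that $\theta_j^\star$ holds at every root. Only $\Cc_k$ itself satisfies $I_3$.

Among these structures, $\mini I_1$ holds exactly when each root gets a single colour and the cut links are the $e_i$ with $r_i$ blue. Likewise, $\mini I_2$ holds exactly when each root gets a single colour and the cut links are the $e_i$ with $r_{i+1}$ red. The two can hold together if and only if the colours can alternate around the cycle. Therefore $\Cc_k\models\chi$ if and only if $k$ is odd.

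The structure $\Cc_k$ is first-order interpretable, uniformly in $k$, in the linear order with $k$ elements, using three copies of the domain. A first-order form of $\chi$ would thus give a first-order sentence separating the finite linear orders of odd size from those of even size. No such sentence exists \cite[Chapter 3]{Libkin}.
\end{proof}

\section{Related work}\label{s:related}

The logic, the rules and the statement are due to Husson and Krivine \cite{HK}, who build on McCarthy's circumscription \cite{McCarthy}. We know of no proof by another route, and we compare with the argument outlined in their published paper. (Husson's doctoral thesis also concerns this logic; we have not consulted it.) That argument clears one tree at a time, using link distances and an asymmetric notion of modified node, and checks preservation for every rule. It then expresses $\downarrow$ through a new second-order circumscription scheme, removes three groups of second-order quantifiers, and refines the result to the two prefix classes. Vacuous guards need a further, inner induction.

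Three of their ideas remain in our proof: undoing changes outside a protected region, using the precondition half of an invariant on a restored tree, and using functionality of links to exchange quantifiers. The simplification comes from removing the guards first and from rolling back in one step. Preservation then needs an argument only for invariants. Nested minimisations and vacuous guards take a few lines each. Lemma \ref{l:few} needs only the number of changed nodes, not their position, and no circumscription scheme.

Replacing bounded-degree relations with unary functions in order to eliminate quantifiers is a known technique; see Durand and Grandjean \cite{DG}. Lemma \ref{l:few} is a form of the familiar principle, also used in \cite{HK}, that quantification over boundedly many tuples is first-order. Kolaitis and Papadimitriou \cite{KP} proved the related result that existential formulas have first-order circumscriptions. Lutz and Mani\`ere \cite{LM} study the complexity of circumscription in decidable fragments, including the guarded fragment. Section \ref{s:proof} relies on none of these results.

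\section{Conclusion and future work}

When the number of ghosts is bounded, and in particular on well-formed transitions, the Husson--Krivine theorem follows from a normal form, one rollback and a finite enumeration. Without a bound, deducible formulas need not even be first-order. We have not tried to keep the translation small: the guard expansion, the conjunctive normal form and the list of patterns can each be exponential. Determining the complexity of satisfiability for deducible formulas on well-formed transitions is a natural next step.

\end{document}
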